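\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumitem,algorithm,algorithmic,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Secant Smoothing of Power Penalties: Optimal First-Order Complexity
for Convex Programs with Smooth Nonlinear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The separable power augmented Lagrangian method measures multipliers in
$\ell_{p+1}$ and constraint violations in the dual norm $\ell_s$, $s=1+1/p$.
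For $p>1$ its subproblems are only H\"older smooth. We show that this geometry
can be used with no loss in total complexity, even for nonlinear constraints.
We minimize $f+g\circ\cA$ over a compact convex set of Euclidean diameter $D$,
where $f$ and the components of $\cA$ are convex with Lipschitz gradients, and
$g$ is convex, nondecreasing and $\rho$-Lipschitz in $\ell_s$. After $N$
evaluations of functions and Lagrangian gradients, our method has error
$O(\rho MD/N+LD^2/N^2)$. Here $M$ bounds the Jacobian from $\ell_2$ to $\ell_s$,
and $L$ is the smoothness constant of $f$ plus $\rho$ times the $\ell_s$-norm of
those of the components. The implied constant is absolute for all
$p\in[1,\infty]$, which includes the exact $\ell_1$ penalty, and the bound is
optimal for deterministic methods in unrestricted dimension. If curvature is
instead measured by the Lipschitz constant of the whole Jacobian, we lose a
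logarithm in the second term only. The main tool is a convex smoothing whose
penalty parameters depend on the primal variable through the midpoint convexity
gaps of the constraints.
\end{abstract}

\paragraph{AMS Subject Classification:} 65K05 $\cdot$ 90C25 $\cdot$ 90C60

\tableofcontents

\section{Introduction}
The \emph{Augmented Lagrangian Method} (ALM) replaces the constraints of a convex
program by a smooth penalty, and is equivalent to a proximal point method on the
dual problem \cite{rockafellar}. Penalties with an exponent between one and two
go back to Bertsekas \cite{bertsekas}. Oikonomidis, Bodard, Laude and Patrinos
\cite{oblp} gave a global analysis of this \emph{power} ALM; see also
\cite{leepark}. Their analysis covers the separable penalty $\|\cdot\|_s^s$ with
$s=1+1/p$, for which multipliers are measured in $\ell_{p+1}$, and gives an
ergodic rate $O(k^{-p})$ in the number of outer iterations. As they point out,
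the subproblems are then only H\"older smooth, which slows down first-order inner
solvers. They also observe that the penalty acts as an implicit rule for choosing
one penalty parameter per constraint.

This raises the question of what the $\ell_{p+1}$ geometry costs when all the
work is counted. We study it for the problem
\begin{equation}\label{eq:problem}
\varphi^\star:=\min_{x\in X}\big\{\varphi(x):=f(x)+g(\cA(x))\big\}.
\end{equation}
Here $X\subset\bR^n$ is compact and convex with diameter at most $D$, the
function $f$ and the components of $\cA:\bR^n\to\bR^m$ are smooth and convex, and
$g$ is convex, nondecreasing and $\rho$-Lipschitz in $\ell_s$. The constraints
$\cA(x)\le0$ correspond to $g=\rho\|(\cdot)_+\|_s$ with
$\rho\ge2\|y^\star\|_{p+1}$, where $y^\star$ is a Lagrange multiplier. Let $M$
bound the Jacobian of $\cA$ from $\ell_2$ to $\ell_s$.

For $p=1$ the answer is known. Errors of order $1/N$ after $N$ first-order
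operations are obtained in \cite{nesterov05,nemirovski04,xu}. Zhang and Lan
\cite{zhanglan} obtain the rate $\rho MD/N+LD^2/N^2$, in which the curvature $L$
of the objective and the constraints affects only the second term.

For $p>1$ these results lose the factor $m^{1/2-1/(p+1)}$ in the change of norms.
One can avoid this factor by applying a universal gradient method
\cite{nesterov15} to the power penalty. Balancing the resulting error against the
bias of the penalty gives the rate $N^{-1/2-1/(p+1)}$, which tends to that of the
subgradient method as $p\to\infty$. Further tools exist when $\cA$ is affine.
Area convexity handles bilinear box-simplex games \cite{sherman,jt}. Moreover, by
the factorization theorems of Grothendieck and Maurey \cite{maurey}, a diagonal
rescaling turns a linear map $\ell_2\to\ell_s$ into a Euclidean one at the cost
of an absolute constant. For nonlinear $\cA$ that rescaling depends on the point,
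and every fixed rescaling can lose the full power of $m$
(Example~\ref{ex:scaling}).

We show that the Euclidean rate nevertheless holds for every $p$. Our
contributions are the following.
\begin{itemize}
\item We smooth the $i$-th constraint at a width given by its midpoint gap
$\cA_i(x)+\cA_i(c)-2\cA_i(\frac{x+c}2)$ relative to a center $c$. Although the
width depends on $x$, the smoothed objective is convex. The width absorbs the
variation of the Jacobian (Lemma~\ref{lem:jacobian}), and moving the center
removes the resulting bias at a linear rate.
\item If $\nabla f$ is $L_f$-Lipschitz and $\nabla\cA_i$ is $L_i$-Lipschitz, the
resulting method reaches
\[
\varphi(x)-\varphi^\star\le C\Big(\frac{\rho MD}{N}
+\frac{(L_f+\rho\|(L_i)_i\|_s)D^2}{N^2}\Big)
\]
after $N$ evaluations of functions and Lagrangian gradients. The constant $C$
does not depend on $m$, $n$ or $p\in[1,\infty]$. The quantity $\|(L_i)_i\|_s$ can
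be replaced by $H\log(N+2)$, where $H$ is the Lipschitz constant of the Jacobian,
and by $H$ for quadratic constraints. The only parameters of the method are $p$,
$\rho$ and $D$, and it also adapts to H\"older continuous gradients
(Theorem~\ref{thm:main} and Corollary~\ref{cor:smooth}).
\item Classical hard instances show that Theorem~\ref{thm:main} is optimal up to
an absolute constant, for deterministic methods in unrestricted dimension
(Theorem~\ref{thm:lower}).
\end{itemize}
To our knowledge, no bound of order $1/N$ that is free of $m$ was available for
nonlinear constraints with $p>1$ under these assumptions.

Several ingredients are borrowed. Averaging the positive part over an interval is
a classical smoothing \cite{cm}. Contracted copies of a convex function are used
in \cite{dn}, and decreasing smoothing parameters inside an accelerated method in
\cite{trandinh}. For the affine part of $\cA$ we use coordinatewise root sums of
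squares, as in AdaGrad \cite{duchi} and its relatives \cite{ene,zigzag}, together
with the Gaussian proof of the little Grothendieck inequality. The step-size rule
is modeled on \cite{rodomanov}. The new element is the treatment of the nonlinear
part.

Section~\ref{sec:smoothing} defines the smoothing and Section~\ref{sec:analysis}
proves a descent inequality for it. Section~\ref{sec:method} contains the method
and the complexity bounds, and Section~\ref{sec:conclusion} lists what remains
open.

\subsection*{Notation}
We fix $p\in[1,\infty]$ and $s=1+1/p\in[1,2]$. The Euclidean norm is $\|\cdot\|$.
For vectors in $\bR^m$, inequalities, powers, absolute values, suprema and the
positive part $(\cdot)_+$ are taken componentwise. We write $\alpha\lesssim\beta$
if $\alpha\le C\beta$ for an absolute constant $C$. For $e,W\ge0$ we set
\[
\psi(e,W):=\frac{e^2}{\max\{e,W\}},\qquad \psi(0,0):=0,
\]
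again componentwise for vectors.

\section{Secant smoothing of the power penalty}\label{sec:smoothing}
We first state the assumptions and the cost model. We then construct the smoothed
objective and compare it with $\varphi$.

\subsection{Problem class and oracle}
Let $J(x)$ be the Jacobian of $\cA$ and $R(x;d):=\cA(x+d)-\cA(x)-J(x)d$. For
$0<\|d\|\le D$ define
\[
R^*(x;d):=\sup_{1\le t\le D/\|d\|}t^{-2}R(x;td)\ \ge\ R(x;d).
\]
We assume the following throughout.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=1.4cm]
\item $X$ is nonempty, compact and convex with diameter at most $D>0$. The
functions $f,\cA_1,\dots,\cA_m:\bR^n\to\bR$ are convex and differentiable.
\item $g:\bR^m\to\bR$ is convex, nondecreasing in each coordinate and
$\rho$-Lipschitz for $\|\cdot\|_s$, with $\rho>0$.
\item $\|J(x)d\|_s\le M\|d\|$ for all $x\in X$ and $d\in\bR^n$.
\item There is $\nu\in(0,1]$ such that, for $x\in X$ and $0<\|d\|\le D$,
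\[
f(x+d)-f(x)-\langle\nabla f(x),d\rangle\le L_f\|d\|^{1+\nu},\qquad
\|R^*(x;d)\|_s\le L_\cA\|d\|^{1+\nu}.
\]
\end{enumerate}
We put $L:=L_f+\rho L_\cA$. Note that $R\ge0$ by convexity. The condition on
$R^*$ follows from the usual smoothness assumptions on the closed
$D$-neighborhood $X_D$ of $X$.

\begin{proposition}\label{prop:assumption}
If each $\nabla\cA_i$ is $\nu$-H\"older on $X_D$ with constant $L_i$, then the
condition on $R^*$ holds with $L_\cA=\|(L_i)_i\|_s$. Suppose instead that
\begin{equation}\label{eq:aggregate}
\|(J(x)-J(x'))d\|_s\le H\|x-x'\|^\nu\|d\|\qquad(x,x'\in X_D,\ d\in\bR^n).
\end{equation}
Then the condition holds
\begin{enumerate}
\item with $L_\cA=H/(1-\nu)$, if $\nu<1$;
\item with $L_\cA=H$, if $\nu=1$ and every $\cA_i$ is quadratic or affine;
\item with any exponent $\nu'\in(0,1)$ and $L_\cA=HD^{1-\nu'}/(1-\nu')$, if
$\nu=1$.
\end{enumerate}
\end{proposition}
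The proof is in Appendix~\ref{app:assumption}.

One \emph{oracle call} at $(x,y)\in\bR^n\times\bR^m$ returns $f(x)$,
$\nabla f(x)$, $\cA(x)$ and $J(x)^\top y$. These are the quantities needed for
one gradient of an augmented Lagrangian. The set $X$ and the function $g$ are
known, and auxiliary problems that involve only them are not counted.

\begin{example}[no fixed rescaling suffices]\label{ex:scaling}
Let $X$ be the unit ball of $\bR^m$, $g=\rho\|(\cdot)_+\|_s$ and
$\cA_i(x)=\frac12(x_i-\frac34)_+^2-\frac1{64}$. At most one coordinate of
$x\in X$ exceeds $\frac34$, so $M=\frac14$. Moreover, \eqref{eq:aggregate} holds
with $\nu=H=1$. Replace $(\cA,g)$ by $(\Lambda\cA,g\circ\Lambda^{-1})$, where
$\Lambda$ is a positive diagonal matrix with largest entry $\lambda$. At some
coordinate vector the new Jacobian has spectral norm $\lambda/4$. Testing with
the all-ones vector shows that the Euclidean Lipschitz constant of
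$g\circ\Lambda^{-1}$ is at least $\rho m^{1/s-1/2}/\lambda$. The product of these
two numbers governs the Euclidean bounds, and it is at least
$m^{1/2-1/(p+1)}\rho M$ for every $\Lambda$.
\end{example}

\subsection{The smoothed objective}
Fix a center $c\in X$. The \emph{secant model} and the \emph{midpoint gap} of
$\cA$ are
\[
\cA_c(x):=2\cA\big(\tfrac{x+c}2\big)-\cA(c),\qquad
\Delta(x):=\cA(x)-\cA_c(x)\ge0.
\]
The gap need not be convex. However, both endpoints of the interval
$[\cA_c(x),\cA(x)]$ are convex in $x$, so averaging over this interval preserves
convexity. For $a,b\in\bR^m$ and $\sigma\in\bR$ define
\begin{align}
h(a,b)&:=\int_0^1\big((1-\theta)a+\theta b\big)_+\,d\theta\ \in\bR^m_+,\notag\\
G(a,b,\sigma)&:=\big(|\sigma|^s+\|h(a,b)\|_s^s\big)^{1/s}-\sigma,\notag\\
\Gamma(a,b,\sigma)&:=\inf_{u\in\bR^m}\big\{g(u)+\rho\,G(a-u,b-u,\sigma)\big\}.
\label{eq:Gamma}
\end{align}
Given additional widths $w\in\bR^m_+$, the smoothed objective is
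\begin{equation}\label{eq:Phi}
\Phi(x,w):=f(x)+\Gamma\big(\cA_c(x)-w,\ \cA(x),\ \|w\|_s\big).
\end{equation}
For a pair $\delta=(\delta^a,\delta^b)\in\bR^m\times\bR^m$ we write
$[\delta]:=\max\{|\delta^a|,|\delta^b|\}\in\bR^m_+$.

\begin{lemma}\label{lem:basic}
The function $\Gamma$ is finite, convex, nondecreasing in $(a,b)$ and
nonincreasing in $\sigma$. Adding $\delta$ to $(a,b)$ changes it by at most
$\rho\|[\delta]\|_s$. Moreover, for $x\in\bR^n$ and $w\ge0$:
\begin{enumerate}
\item $\Phi(x,\cdot)$ is nonincreasing on $\bR^m_+$, and $\Phi(x,0)\le\varphi(x)$;
\item $(x,t)\mapsto\Phi(x,tw)$, $t\ge0$, extends to a finite convex function on
$\bR^{n+1}$;
\item $\varphi(\frac{x+c}2)\le\frac12\varphi(c)
+\frac12\big(\Phi(x,w)+2\rho\|w\|_s\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The components of $h$ are nonnegative, convex and nondecreasing, and adding
$\delta$ changes $h$ by at most $[\delta]$. Hence $\rho G$ has the stated
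convexity, monotonicity and Lipschitz properties, and these survive the infimum
in \eqref{eq:Gamma}. By (A2) we have $g(a)\le g(u)+\rho\|(a-u)_+\|_s$ for all
$a,u$. Since $h(a,b)\ge(\min\{a,b\})_+$, it follows that
\begin{equation}\label{eq:Gammalower}
\Gamma(a,b,\sigma)\ge g(\min\{a,b\})-\rho\sigma,
\end{equation}
so $\Gamma$ is finite.

``(i)'': Use the monotonicity of $\Gamma$, and take $u=\cA(x)$ in
\eqref{eq:Gamma}.

``(ii)'': The extension is $f(x)+\Gamma(\cA_c(x)-tw,\cA(x),t\|w\|_s)$.

``(iii)'': We have $\cA(\frac{x+c}2)=\frac12\cA(c)+\frac12\cA_c(x)$. Convexity of
$f$ and $g$ gives
$\varphi(\frac{x+c}2)\le\frac12\varphi(c)+\frac12\big(f(x)+g(\cA_c(x))\big)$.
By \eqref{eq:Gammalower} and (A2),
$f(x)+g(\cA_c(x))\le\Phi(x,w)+2\rho\|w\|_s$.
\end{proof}

The gap $\Delta$ does not appear in (iii). However large it is, minimizing
$\Phi(\cdot,0)$ over $X$ and moving the center halfway to the minimizer at least
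halves the error.

Let $(\eta^a,\eta^b)$ be a subgradient of $\Gamma(\cdot,\cdot,\|w\|_s)$ at
$(\cA_c(x)-w,\cA(x))$. By monotonicity $\eta^a,\eta^b\ge0$. Therefore
\begin{equation}\label{eq:subgradient}
v=\nabla f(x)+J\big(\tfrac{x+c}2\big)^\top\eta^a+J(x)^\top\eta^b
\end{equation}
is a subgradient of $\Phi(\cdot,w)$ at $x$.

\section{Smoothness analysis of the secant penalty}\label{sec:analysis}
A step $d$ changes both $\cA_c$ and $\cA$. We split the change into the increment
$\xi=\cA(c+d)-\cA(c)$ observed at the center, and a remainder caused by the
variation of the Jacobian. The widths $w$ will control the first part and the gap
$\Delta$ the second.

\subsection{Second differences}
In this subsection we fix $z=(a,b)$ with $W:=b-a\ge0$, and $\sigma\ge0$. We set
\[
\cD(\delta):=\Gamma(z+\delta,\sigma)+\Gamma(z-\delta,\sigma)-2\Gamma(z,\sigma).
\]
This is a convex function of $\delta$.

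\begin{lemma}\label{lem:second}
Let $e=[\delta]$ and $U=\max\{e,W\}$. Then
\begin{enumerate}
\item $\cD(\delta)\le4\rho\|\psi(e,W)\|_s$;
\item $\cD(\delta)\le16\rho\,\sigma^{1-s}\sum_{i:e_i>0}e_i^2U_i^{s-2}$, if
$\sigma>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both bounds depend on $z$ only through $W$, which is unchanged when $z$ is
replaced by $z-(u,u)$. It therefore suffices to prove them with $\rho G$ in place
of $\Gamma$. Indeed, we can then use the same $u$ in \eqref{eq:Gamma} for
$z+\delta$ and $z-\delta$, and take the infimum over $u$.

Write $h_0=h(z)$, $h_\pm=h(z\pm\delta)$ and
$\tilde h=((h_+^2+h_-^2)/2)^{1/2}\ge h_0$. For $y\in\bR^m_+$ let
$\omega(y)=(\sigma^s+\|y\|_s^s)^{1/s}$. Concavity of $t^{1/s}$ and the power mean
inequality for $s\le2$ give $\omega(h_+)+\omega(h_-)\le2\omega(\tilde h)$. So the
second difference of $G$ is at most
\begin{equation}\label{eq:omega}
2\big(\omega(\tilde h)-\omega(h_0)\big).
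\end{equation}
Coordinates with $e_i=0$ have $\tilde h_i=(h_0)_i$. Fix any other coordinate and
drop its index. Put $\psi=e^2/U$, $\ell(\theta)=a+\theta W$ and
\[
\gamma=\int_{\{\theta\in[0,1]:\,\ell(\theta)>0\}}
\big((1-\theta)\delta^a+\theta\delta^b\big)\,d\theta.
\]
Comparing the positive part with its linearization at $\ell(\theta)$ gives
\begin{equation}\label{eq:zeta}
0\le h_\pm-(h_0\pm\gamma)\le\int_0^1(e-|\ell(\theta)|)_+\,d\theta\le\psi.
\end{equation}
If $\mu$ is the measure of $\{\ell>0\}$ in $[0,1]$, then $|\gamma|\le e\mu$ and
$h_0\ge W\mu^2/2$. Thus $\gamma^2\le\psi^2$ when $U=e$, and
$\gamma^2\le2h_0\psi$ when $U=W$. In both cases
$h_0^2+\gamma^2\le(h_0+\psi)^2$. With \eqref{eq:zeta} and the triangle inequality
in $\bR^2$ we obtain
\begin{equation}\label{eq:htilde}
\tilde h\le(h_0^2+\gamma^2)^{1/2}+\psi\le h_0+2\psi.
\end{equation}

``(i)'': Combine \eqref{eq:omega} and \eqref{eq:htilde}, using that $\omega$ is
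$1$-Lipschitz in $\ell_s$.

``(ii)'': By concavity, \eqref{eq:omega} is at most
$\frac2s\sigma^{1-s}(\|\tilde h\|_s^s-\|h_0\|_s^s)$. Consider again one
coordinate. If $h_0\le2U$, then $\tilde h\le4U$ and
\[
\tilde h^s-h_0^s\le s(4U)^{s-1}\,2\psi\le8s\,e^2U^{s-2}.
\]
If $h_0>2U$, then $b>2U$ and hence $a>e$. The integral in \eqref{eq:zeta} then
vanishes, so $\tilde h^2\le h_0^2+e^2$ and
$\tilde h^s-h_0^s\le\frac s2h_0^{s-2}e^2\le\frac s2e^2U^{s-2}$. Summing over the
coordinates proves the claim.
\end{proof}

\begin{lemma}\label{lem:affine}
Suppose that $0\le w\le W$ and $\sigma=\|w\|_s$. For $\xi\in\bR^m$ let
$w'=(w^2+\xi^2)^{1/2}$ and $\sigma'=\|w'\|_s$. Then
$\cD\big((2\xi,2\xi)\big)\lesssim\rho(\sigma'-\sigma)$.
\end{lemma}
\begin{proof}
If $\sigma'\ge2\sigma$, Lemma~\ref{lem:second}(i) gives the bound
$8\rho\|\xi\|_s\le8\rho\sigma'\le16\rho(\sigma'-\sigma)$.

Otherwise $\sigma>0$, and we use Lemma~\ref{lem:second}(ii) with $e=2|\xi|$ and
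$U\ge w'/2$. Where $\xi_i\ne0$, concavity of $t^{s/2}$ gives
$\frac s2\xi_i^2(w_i')^{s-2}\le(w_i')^s-w_i^s$. Hence
\[
\cD\big((2\xi,2\xi)\big)\lesssim\rho\,\sigma^{1-s}\big((\sigma')^s-\sigma^s\big)
\le s\rho\,(\sigma'/\sigma)^{s-1}(\sigma'-\sigma)\le4\rho(\sigma'-\sigma).
\qedhere
\]
\end{proof}

\subsection{The midpoint gap controls the variation of the Jacobian}
The next lemma is a componentwise form of cocoercivity. It says that the rows of
the Jacobian can differ substantially from their values at the center only where
the gap is large.

\begin{lemma}\label{lem:jacobian}
Let $x\in X$, $\bar x=\frac{x+c}2$, $0<\|d\|\le D$ and $\xi=\cA(c+d)-\cA(c)$. Put
$e=\max\{|J(\bar x)d-\xi|,\,|J(x)d-\xi|\}$. Then
\[
\|\psi(e,\Delta(x))\|_s\le36L_\cA\|d\|^{1+\nu}.
\]
\end{lemma}
\begin{proof}
Write $\Delta=\Delta(x)$ and $\bar t=D/\|d\|\ge1$, and let
\[
Q=R^*(x;d)+R^*(x;-d)+R^*(c;d)+R^*(c;-d).
\]
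For $x'\in\{x,c\}$ and $t\in\bR$, the definition of $R$ gives
\[
0\le R(\bar x;x'+td-\bar x)
=R(\bar x;x'-\bar x)+R(x';td)-t\big(J(\bar x)-J(x')\big)d.
\]
We also have $\Delta=R(\bar x;x-\bar x)+R(\bar x;c-\bar x)$ and
\[
e\le|(J(\bar x)-J(x))d|+|(J(\bar x)-J(c))d|+R(c;d).
\]
Using both signs of $t$, and $R(c;d)\le Q$, we conclude that
\begin{equation}\label{eq:te}
te\le\Delta+2t^2Q\qquad\text{for all }t\in[1,\bar t].
\end{equation}

We now choose $t$ separately for each coordinate. If $e_i\le2\Delta_i/\bar t$,
then $\psi(e_i,\Delta_i)\le4\Delta_i/\bar t^{\,2}$. Otherwise
$t=\max\{1,2\Delta_i/e_i\}$ lies in $[1,\bar t]$ and satisfies
$\Delta_i\le te_i/2$. Then \eqref{eq:te} gives $e_i/t\le4Q_i$, so
$\psi(e_i,\Delta_i)\le2e_i/t\le8Q_i$. In all cases
\[
\psi(e,\Delta)\le8Q+4\Delta/\bar t^{\,2}.
\]
By (A4), $\|Q\|_s\le4L_\cA\|d\|^{1+\nu}$ and
$\|\Delta\|_s\le2L_\cA(D/2)^{1+\nu}\le L_\cA D^{1+\nu}$. The claim follows because
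$D^{1+\nu}/\bar t^{\,2}\le\|d\|^{1+\nu}$.
\end{proof}

\begin{proposition}[descent inequality]\label{prop:descent}
Let $x\in X$, $\|d\|\le D$ and $w\ge0$, and let $v$ be given by
\eqref{eq:subgradient}. With $\xi=\cA(c+d)-\cA(c)$ and $w'=(w^2+\xi^2)^{1/2}$,
\[
0\le\Phi(x+d,w)-\Phi(x,w)-\langle v,d\rangle
\lesssim\rho\big(\|w'\|_s-\|w\|_s\big)+L\|d\|^{1+\nu}.
\]
\end{proposition}
\begin{proof}
The lower bound holds because $v$ is a subgradient. For the upper bound assume
$d\ne0$. Let $\bar x=\frac{x+c}2$, $z=(\cA_c(x)-w,\cA(x))$, $\sigma=\|w\|_s$ and
$\delta=(J(\bar x)d,J(x)d)$. Then $W=\Delta(x)+w$.

Replacing $x$ by $x+d$ turns $z$ into
$z+\delta+\big(2R(\bar x;d/2),R(x;d)\big)$. By Lemma~\ref{lem:basic} and (A4),
the quantity to be bounded is at most
\[
(L_f+2\rho L_\cA)\|d\|^{1+\nu}
+\Gamma(z+\delta,\sigma)-\Gamma(z,\sigma)-\langle\eta,\delta\rangle,
\]
where $\eta=(\eta^a,\eta^b)$. The subgradient inequality at $z-\delta$ bounds the
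sum of the last three terms by $\cD(\delta)$. Put $\delta'=\delta-(\xi,\xi)$. By
convexity,
\[
\cD(\delta)\le\tfrac12\cD\big((2\xi,2\xi)\big)+\tfrac12\cD(2\delta').
\]
Lemma~\ref{lem:affine} bounds the first term. For the second, $[\delta']$ is the
vector $e$ of Lemma~\ref{lem:jacobian}, and $\psi(2e,W)\le4\psi(e,\Delta(x))$.
Lemmas~\ref{lem:second}(i) and~\ref{lem:jacobian} therefore give
$\cD(2\delta')\lesssim\rho L_\cA\|d\|^{1+\nu}$.
\end{proof}

\section{The secant penalty method}\label{sec:method}
Algorithm~\ref{alg:stage} performs $K$ accelerated gradient steps on $\Phi$,
updating the widths as it goes, and then moves the center. We use
$A_k:=k(k+1)/2$ and $\tau_k:=2/(k+1)$, so that $A_k\tau_k=k$ and
$A_k(1-\tau_k)=A_{k-1}$.

\begin{algorithm}
\caption{One stage of the secant penalty method}\label{alg:stage}
\begin{algorithmic}
\REQUIRE A center $c\in X$ and $K\ge1$. Set $x^0=z^0=c$, $w^0=0$, $T_0=0$.
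\FOR{$k=1,\dots,K$}
\STATE $u^k=(1-\tau_k)x^{k-1}+\tau_kz^{k-1}$ and $\hat w^k=(1-\tau_k)w^{k-1}$.
\STATE Compute $v^k$ by \eqref{eq:subgradient} at $(x,w)=(u^k,\hat w^k)$.
\STATE $z^k\in\argmin_{z\in X}\big\{k\langle v^k,z\rangle
+\frac{T_{k-1}}{2D^2}\|z-z^{k-1}\|^2\big\}$.
\STATE $d^k=\tau_k(z^k-z^{k-1})$ and $x^k=u^k+d^k$.
\STATE $\xi^k=\cA(c+d^k)-\cA(c)$ and $w^k=\big((\hat w^k)^2+(\xi^k)^2\big)^{1/2}$.
\STATE $\beta_k=\Phi(x^k,\hat w^k)-\Phi(u^k,\hat w^k)-\langle v^k,d^k\rangle$.
\STATE $T_k=2\rho A_k\|w^k\|_s+\sum_{j=1}^kA_j\beta_j$.
\ENDFOR
\RETURN $c^+=(c+x^K)/2$.
\end{algorithmic}
\end{algorithm}

The points $u^k$, $z^k$ and $x^k=(1-\tau_k)x^{k-1}+\tau_kz^k$ lie in $X$. An
iteration makes at most seven oracle calls: two each at $u^k$ and
$\frac{u^k+c}2$, and one each at $x^k$, $\frac{x^k+c}2$ and $c+d^k$. The value
$\cA(c)$ is available because $u^1=c$.

The \emph{secant penalty method} picks any $\tilde x\in X$ and starts from
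$c^0\in\argmin_{x\in X}\langle\nabla f(\tilde x),x\rangle$. For $j=0,1,\dots$ it
obtains $c^{j+1}$ from Algorithm~\ref{alg:stage} with $c=c^j$ and
$K=\lceil2^{j/3}\rceil$.

\subsection{Global convergence at the Euclidean rate}
For real $N\ge1$ define
\[
\cE(N):=\frac{\rho MD}{N}+\frac{LD^{1+\nu}}{N^{(1+3\nu)/2}}.
\]

\begin{lemma}\label{lem:stage}
There is an absolute constant $C$ such that Algorithm~\ref{alg:stage} satisfies
\[
\varphi(c^+)-\varphi^\star\le\tfrac12\big(\varphi(c)-\varphi^\star\big)+C\cE(K).
\]
\end{lemma}
\begin{proof}
Let $x^\star$ solve \eqref{eq:problem}, and put $S_k=A_k\|w^k\|_s$ and
$r_k=\|z^k-z^{k-1}\|^2/D^2\le1$. The update of the widths gives
\begin{equation}\label{eq:widths}
A_kw^k=\Big(\sum_{j=1}^k(A_j\xi^j)^2\Big)^{1/2},\qquad
A_k\|\hat w^k\|_s=S_{k-1}.
\end{equation}
Since also $\beta_k\ge0$, both $S_k$ and $T_k$ are nondecreasing.

\emph{Step 1: a bound in terms of $T_k$.}
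A partial subgradient of a finite convex function extends to a full subgradient.
By Lemma~\ref{lem:basic}(ii) there is therefore an affine function $\ell$ with
$\ell(x,t)\le\Phi(x,tw^{k-1})$ for $t\ge0$ and
\[
\ell(x,1-\tau_k)=\Phi(u^k,\hat w^k)+\langle v^k,x-u^k\rangle.
\]
Lemma~\ref{lem:basic}(i) gives $\ell(x^\star,0)\le\varphi^\star$. As
$w^k\ge\hat w^k$, it also gives the first inequality in
\begin{align*}
\Phi(x^k,w^k)\le\Phi(x^k,\hat w^k)
&=(1-\tau_k)\ell(x^{k-1},1)+\tau_k\ell(z^k,0)+\beta_k\\
&\le(1-\tau_k)\Phi(x^{k-1},w^{k-1})
+\tau_k\big(\varphi^\star+\langle v^k,z^k-x^\star\rangle\big)+\beta_k.
\end{align*}
The optimality of $z^k$ implies
\[
k\langle v^k,z^k-x^\star\rangle\le\frac{T_{k-1}}{2D^2}
\big(\|x^\star-z^{k-1}\|^2-\|x^\star-z^k\|^2\big)-\frac12T_{k-1}r_k.
\]
Multiply the bound on $\Phi(x^k,w^k)$ by $A_k$ and sum over $k$. The distance
terms contribute at most $T_K/2$, since $T_k$ is nondecreasing and
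$\|x^\star-z^k\|\le D$. Moreover, $\sum_k(T_k-T_{k-1})r_k\le T_K$. Adding
$2\rho S_K$ to both sides yields
\begin{equation}\label{eq:main}
A_K\big(\Phi(x^K,w^K)+2\rho\|w^K\|_s-\varphi^\star\big)
\le2T_K-\frac12\sum_{k=1}^KT_kr_k.
\end{equation}

\emph{Step 2: the growth of $T_k$.}
Fix $0\le l\le K$. In this step all sums run over $l<k\le K$. Let $P=\sum r_k$
and $V=\sum A_k\|d^k\|^{1+\nu}$. Proposition~\ref{prop:descent} and
\eqref{eq:widths} give
\[
T_K-T_l\lesssim\rho(S_K-S_l)+LV.
\]
Since $\xi^k=J(c)d^k+R(c;d^k)$, the triangle inequality, \eqref{eq:widths} and
(A4) give
\[
S_K-S_l\le\Big\|\Big(\sum\big(A_kJ(c)d^k\big)^2\Big)^{1/2}\Big\|_s+L_\cA V.
\]
Let $\gamma_k$ be independent standard Gaussian variables, and let
$Z=\sum\gamma_kA_kd^k$. The vector inside the norm equals
$\sqrt{\pi/2}\;\mathbb E|J(c)Z|$. By Jensen's inequality, (A3) and
$A_k\|d^k\|=kD\sqrt{r_k}$, its norm is at most
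\[
\sqrt{\pi/2}\;M\,\mathbb E\|Z\|\le\sqrt{\pi/2}\;MDK\sqrt P.
\]
Next, $A_k\tau_k^{1+\nu}=k\tau_k^\nu\le2K^{1-\nu}$. H\"older's inequality thus
gives
\[
V\le2K^{1-\nu}D^{1+\nu}\sum r_k^{(1+\nu)/2}
\le2D^{1+\nu}K^{3(1-\nu)/2}P^{(1+\nu)/2}.
\]
Both $\sqrt P$ and $P^{(1+\nu)/2}$ are at most $1+P$. Hence, for an absolute
constant $C_1$ and every $l$,
\begin{equation}\label{eq:growth}
T_K-T_l\le E(1+P),\qquad E:=C_1K^2\cE(K).
\end{equation}

\emph{Step 3: conclusion.}
Let $l$ be the largest index in $\{0,\dots,K\}$ with $T_l\le4E$. Then
$\sum_{k=1}^KT_kr_k\ge4EP$. By \eqref{eq:growth}, the right-hand side of
\eqref{eq:main} is at most
\[
8E+2E(1+P)-2EP=10E.
\]
Divide by $A_K\ge K^2/2$ and apply Lemma~\ref{lem:basic}(iii).
\end{proof}

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty]$ and assume \textup{(A1)--(A4)}. For $N\ge1$ let $\hat x^N$
be the last center that the secant penalty method has produced within $N$ oracle
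calls. Then
\[
\varphi(\hat x^N)-\varphi^\star\le C\Big(\frac{\rho MD}{N}
+\frac{(L_f+\rho L_\cA)D^{1+\nu}}{N^{(1+3\nu)/2}}\Big),
\]
where $C$ is an absolute constant. The method does not use $M$, $L_f$, $L_\cA$,
$\nu$ or $N$.
\end{theorem}
\begin{proof}
Let $\varepsilon_j=\varphi(c^j)-\varphi^\star$. The choice of $c^0$ gives
$f(c^0)\le f(x^\star)+L_fD^{1+\nu}$, and (A2)--(A3) give
$g(\cA(c^0))\le g(\cA(x^\star))+\rho MD$. Thus $\varepsilon_0\le\cE(1)$.

The function $\cE$ is nonincreasing, and $\cE(t)\le\lambda^2\cE(\lambda t)$ for
$\lambda,t\ge1$. Iterating Lemma~\ref{lem:stage} yields
\[
\varepsilon_j\lesssim\sum_{i=0}^j2^{-(j-i)}\cE(2^{i/3})
\le\cE(2^{j/3})\sum_{i=0}^j2^{-(j-i)/3}\lesssim\cE(2^{j/3}).
\]
If $\hat x^N=c^j$, then $N<1+7\sum_{i=0}^j\lceil2^{i/3}\rceil\lesssim2^{j/3}$.
Hence $\cE(2^{j/3})\lesssim\cE(N)$.
\end{proof}

\begin{corollary}\label{cor:smooth}
Assume \textup{(A1)--(A3)}, and let $\nabla f$ be $L_f$-Lipschitz on $X_D$. Then
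\[
\varphi(\hat x^N)-\varphi^\star\lesssim\frac{\rho MD}N
+\frac{(L_f+\rho\bar L)D^2}{N^2}
\]
in each of the following cases:
\begin{enumerate}
\item every $\nabla\cA_i$ is $L_i$-Lipschitz on $X_D$, and
$\bar L=\|(L_i)_i\|_s$;
\item \eqref{eq:aggregate} holds with $\nu=1$, every $\cA_i$ is quadratic or
affine, and $\bar L=H$;
\item \eqref{eq:aggregate} holds with $\nu=1$, and $\bar L=H\log(N+2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:assumption}. For (iii)
use the exponent $\nu'=1-1/\log(N+2)$. The condition on $f$ in (A4) then holds
with constant $L_fD^{1-\nu'}$, and $N^{3(1-\nu')/2}\le\exp(3/2)$. The iterates do
not depend on this choice.
\end{proof}

\subsection{Convergence for problems with nonlinear inequality constraints}
Consider the convex program
\begin{equation}\label{eq:program}
f^\star=\min\{f(x):x\in X,\ \cA(x)\le0\},
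\end{equation}
in which an affine equality is written as two inequalities. We take
$g=\rho\|(\cdot)_+\|_s$. Since
$G(a,b,\sigma)\le G(a-u,b-u,\sigma)+\|u_+\|_s$, the infimum in \eqref{eq:Gamma}
is attained at $u=0$, and $\Gamma=\rho G$. For scalars $a\le b$,
\[
h(a,b)=\begin{cases}
0,&b\le0,\\
b^2/(2(b-a)),&a<0<b,\\
(a+b)/2,&a\ge0.
\end{cases}
\]
Besides its oracle calls, an iteration therefore needs $O(m+n)$ scalar operations
and one projection onto $X$. While $T_{k-1}=0$, the projection is replaced by a
linear minimization over $X$.

\begin{corollary}\label{cor:program}
Assume \textup{(A1), (A3)} and \textup{(A4)}. Suppose that \eqref{eq:program} is
feasible and has a Lagrange multiplier $y^\star\ge0$, and let $\rho>0$ satisfy
$\rho\ge2\|y^\star\|_{p+1}$. Then
\[
\max\big\{|f(\hat x^N)-f^\star|,\ \rho\|\cA(\hat x^N)_+\|_s\big\}\lesssim\cE(N).
\]
\end{corollary}
\begin{proof}
For $x\in X$, H\"older's inequality gives
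\[
f(x)-f^\star\ge-\langle y^\star,\cA(x)\rangle\ge-\tfrac\rho2\|\cA(x)_+\|_s.
\]
Hence $\varphi^\star=f^\star$, and both $\frac\rho2\|\cA(x)_+\|_s$ and
$|f(x)-f^\star|$ are at most $\varphi(x)-\varphi^\star$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Optimality of the rate}
The classical Euclidean lower bounds \cite{nemirovsky92,gn} transfer to every $p$
with absolute constants.

\begin{theorem}\label{thm:lower}
Let $p\in[1,\infty]$, $\nu\in(0,1]$, $\rho,M,D,L>0$ and $N\ge1$. Consider any
deterministic method, defined for all dimensions $m$ and $n$, that makes $N$
oracle calls and returns a point $\hat x\in X$. There is an instance satisfying
\textup{(A1)--(A4)}, with $g=\rho\|(\cdot)_+\|_s$ and $L_f+\rho L_\cA\le L$, on
which $\varphi(\hat x)-\varphi^\star\gtrsim\cE(N)$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\subsection{Interpretation as a state-dependent penalty scheme}
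Let $p=\infty$ and $g=\rho\|(\cdot)_+\|_1$. For scalars $a\le b$ we have
$h(a,b)=\max_{0\le\mu\le1}\{\mu b-\frac12(b-a)\mu^2\}$. Therefore
\[
\Phi(x,w)=\max_{y\in[0,\rho]^m}\Big\{f(x)+\langle y,\cA(x)\rangle
-\sum_{i=1}^m\frac{\Delta_i(x)+w_i}{2\rho}\,y_i^2\Big\}.
\]
This is the classical augmented Lagrangian of \eqref{eq:problem} at the
multiplier estimate zero, with penalty parameters
$\lambda_i(x)=\rho/(\Delta_i(x)+w_i)$. In the power ALM, the implicit parameter
of a constraint is determined by its current multiplier step \cite{oblp}. Here it
is determined by the past increments of the constraint and by how much the
constraint bends between the center and the current point.

\section{Conclusion}\label{sec:conclusion}
Under (A1)--(A4), the deterministic first-order complexity of
\eqref{eq:problem} in unrestricted dimension has the same form for all
$p\in[1,\infty]$. The slowdown caused by the H\"older smoothness of the power
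penalty can therefore be avoided, also when the constraints are nonlinear.

We do not know whether the logarithm in Corollary~\ref{cor:smooth}(iii) is
necessary. Our proofs use the componentwise order and a Euclidean primal norm, so
semidefinite constraints and other primal norms are not covered. Finally,
Corollary~\ref{cor:program} needs an upper bound on $\|y^\star\|_{p+1}$. It would
be useful to remove this requirement by adding multiplier updates.

\appendix
\section{Deferred proofs}

\subsection{Proof of Proposition~\ref{prop:assumption}}\label{app:assumption}
\begin{proof}
Let $x\in X$, $0<\|d\|\le D$ and $\bar t=D/\|d\|$. For the first claim, use
$R_i(x;td)\le L_i(t\|d\|)^{1+\nu}$ and $t^{\nu-1}\le1$ for $1\le t\le\bar t$.

Now assume \eqref{eq:aggregate}. Integration gives
\begin{equation}\label{eq:remainder}
\|R(x;td)\|_s\le H(t\|d\|)^{1+\nu}\qquad(0\le t\le\bar t).
\end{equation}

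``(i)'': By convexity, $R(x;td)/t$ is nondecreasing in $t>0$. For
$1\le t\le\bar t$ it follows that
\[
\frac{R(x;td)}{t^2}
=\frac{R(x;td)}t\Big(\int_t^{\bar t}\frac{d\theta}{\theta^2}+\frac1{\bar t}\Big)
\le\int_1^{\bar t}\frac{R(x;\theta d)}{\theta^3}\,d\theta
+\frac{R(x;\bar td)}{\bar t^{\,2}}.
\]
The right-hand side does not depend on $t$. By \eqref{eq:remainder} its norm is
at most
\[
H\|d\|^{1+\nu}\Big(\frac{1-\bar t^{\,\nu-1}}{1-\nu}+\bar t^{\,\nu-1}\Big)
\le\frac{H\|d\|^{1+\nu}}{1-\nu}.
\]

``(ii)'': Here $R(x;td)=t^2R(x;d)$, so $R^*=R$.

``(iii)'': Since $t\|d\|\le D$, inequality \eqref{eq:remainder} also holds with
exponent $\nu'$ and constant $HD^{1-\nu'}$. Repeat the proof of (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
It suffices to give one instance for each term of $\cE(N)$. In both, $X$ is the
ball of radius $D/2$ about the origin in $\bR^n$, with $n=2N+2$.

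For the second term take $\cA=0$ and use the Euclidean case of the lower bound in
\cite{gn}. It states that if $n\ge N+1$, then for every deterministic method
using $N$ values and gradients there is a convex $f:\bR^n\to\bR$, whose gradient
is $\nu$-H\"older with constant $L$, on which the error over $X$ is
$\gtrsim LD^{1+\nu}/N^{(1+3\nu)/2}$.

For the first term we embed a chain of linear equations, as in
\cite{nemirovsky92}, into $\ell_s$. Let $f=0$, $k=N+1$ and $m=2^n$. Let the rows
of $\Sigma\in\{\pm1\}^{m\times n}$ be all the sign vectors. The second and fourth
moments of a Rademacher sum give, for $\zeta\in\bR^n$,
\begin{equation}\label{eq:embedding}
m^{-1/s}\|\Sigma\zeta\|_s\le\|\zeta\|,\qquad
m^{-1/s}\|(\Sigma\zeta)_+\|_s\ge\frac{\|\Sigma\zeta\|_1}{2m}
\ge\frac{\|\zeta\|}{2\sqrt3}.
\end{equation}
For orthonormal systems $u_1,\dots,u_k$ and $v_1,\dots,v_k$ in $\bR^n$, and with
$u_{k+1}=0$, set
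\[
B=\frac12\sum_{j=1}^k(u_j-u_{j+1})v_j^\top,\qquad b=\frac{D}{4\sqrt k}\,u_1,
\qquad\cA(x)=Mm^{-1/s}\,\Sigma(Bx-b).
\]
The spectral norm of $B$ is at most one, so (A3) holds, and $L_\cA=0$. The point
$\frac D{2\sqrt k}\sum_jv_j\in X$ solves $Bx=b$, so $\varphi^\star=0$.

Fix $u_1$ in advance. When the $j$-th call is made at $(x_j,y_j)$, choose $v_j$
orthogonal to $x_1,\dots,x_j$ and $v_1,\dots,v_{j-1}$. Choose $u_{j+1}$
orthogonal to $\Sigma^\top y_1,\dots,\Sigma^\top y_j$ and $u_1,\dots,u_j$. Then
$Bx_j$ and $B^\top\Sigma^\top y_j$ do not depend on later choices, so all the
answers are consistent with the final matrix. Finally, choose $v_k$ orthogonal to
$\hat x$, $x_1,\dots,x_N$ and $v_1,\dots,v_N$. All these choices are possible
because $n=2N+2$. We obtain
\[
\Big\langle\sum_{j=1}^ku_j,\ B\hat x-b\Big\rangle
=\frac12\langle v_k,\hat x\rangle-\frac D{4\sqrt k}=-\frac D{4\sqrt k}.
\]
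Hence $\|B\hat x-b\|\ge D/(4k)$, and \eqref{eq:embedding} gives
$\varphi(\hat x)\ge\rho MD/(8\sqrt3\,k)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bertsekas} D.~P. Bertsekas. \emph{Constrained Optimization and Lagrange
Multiplier Methods}. Academic Press, 1982.
\bibitem{cm} C.~Chen and O.~L. Mangasarian. A class of smoothing functions for
nonlinear and mixed complementarity problems. \emph{Comput. Optim. Appl.} 5
(1996).
\bibitem{dn} N.~Doikov and Y.~Nesterov. Contracting proximal methods for smooth
convex optimization. \emph{SIAM J. Optim.} 30 (2020).
\bibitem{duchi} J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods
for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12
(2011).
\bibitem{ene} A.~Ene and H.~L. Nguyen. Adaptive and universal algorithms for
variational inequalities with optimal convergence. arXiv:2010.07799.
\bibitem{zigzag} D.~J. Foster, A.~Rakhlin and K.~Sridharan. ZigZag: A new
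approach to adaptive online learning. arXiv:1704.04010.
\bibitem{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for
large-scale smooth convex optimization. \emph{J. Complexity} 31 (2015).
arXiv:1307.5001.
\bibitem{jt} A.~Jambulapati and K.~Tian. Revisiting area convexity: Faster
box-simplex games and spectrahedral generalizations. arXiv:2303.15627.
\bibitem{leepark} Y.-J. Lee and J.~Park. High-order augmented Lagrangian methods
and robust multilevel inner solvers. arXiv:2601.11826.
\bibitem{maurey} B.~Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs
lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11 (1974).
\bibitem{nemirovski04} A.~Nemirovski. Prox-method with rate of convergence
$O(1/t)$ for variational inequalities with Lipschitz continuous monotone
operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}
15 (2004).
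\bibitem{nemirovsky92} A.~S. Nemirovsky. Information-based complexity of linear
operator equations. \emph{J. Complexity} 8 (1992).
\bibitem{nesterov05} Y.~Nesterov. Smooth minimization of non-smooth functions.
\emph{Math. Program.} 103 (2005).
\bibitem{nesterov15} Y.~Nesterov. Universal gradient methods for convex
optimization problems. \emph{Math. Program.} 152 (2015).
\bibitem{oblp} K.~A. Oikonomidis, A.~Bodard, E.~Laude and P.~Patrinos. Global
convergence analysis of the power proximal point and augmented Lagrangian method.
arXiv:2312.12205.
\bibitem{rockafellar} R.~T. Rockafellar. Augmented Lagrangians and applications
of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.} 1
(1976).
\bibitem{rodomanov} A.~Rodomanov, A.~Kavis, Y.~Wu, K.~Antonakopoulos and
V.~Cevher. Universal gradient methods for stochastic convex optimization. In
\emph{ICML}, 2024.
\bibitem{sherman} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and
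undirected multicommodity flow. In \emph{STOC}, 2017.
\bibitem{trandinh} Q.~Tran-Dinh. Adaptive smoothing algorithms for nonsmooth
composite convex minimization. \emph{Comput. Optim. Appl.} 66 (2017).
\bibitem{xu} Y.~Xu. Iteration complexity of inexact augmented Lagrangian methods
for constrained convex programming. \emph{Math. Program.} 185 (2021).
\bibitem{zhanglan} Z.~Zhang and G.~Lan. Solving convex smooth function
constrained optimization is almost as easy as unconstrained optimization.
arXiv:2210.05807.
\end{thebibliography}

\end{document}
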